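# Single 0's run codes of minimum length need not be constacyclic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear code is a single 0's run code if all its nonzero codewords have the same number of zero runs of each length. In dimension $k\ge2$ over $\mathbb F_q$, the shortest such codes have length $n=(q^k-1)/(q-1)$, and the standard examples are the constacyclic simplex codes. We show that at this length the run distribution is forced, but the code is not. For all but finitely many pairs $(q,k)$ with $q\ge3$, there are at least $2^{n/400}$ inequivalent single 0's run $[n,k]_q$ codes. For fixed $k$ and $q\to\infty$, their number is $n^{\Theta(n)}$. For $q=2$, noncyclic examples exist whenever $2^k-1$ is composite. For all these codes, the minimum $b$-symbol weight equals the $b$-th generalized Hamming weight for $1\le b\le k$.

## 1 Introduction

The distribution of runs is one of Golomb's randomness properties of m-sequences [6]. Since the nonzero codewords of a binary cyclic simplex code are the shifts of one m-sequence, they all have the same run distribution. In the Hamming metric, this kind of uniformity determines the code: Bonisoli [1] proved that a one-weight linear code is a replicated simplex code, up to monomial equivalence and zero coordinates.

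The $b$-symbol metric [2, 16] depends on the order of the coordinates. Shi, Zhu and Helleseth [15] expressed the $b$-symbol weights of a vector through its 0's run distribution. They introduced single 0's run codes and gave a family of irreducible cyclic examples. They also proved that cyclic codes satisfy $d_b(C)\ge\mathbf d_b(C)$, where $d_b$ is the minimum $b$-symbol weight and $\mathbf d_b$ is the $b$-th generalized Hamming weight. Ma and Luo [13] computed the $b$-symbol weights of cyclic simplex codes and observed that reordering can change them. Liu and Pan [10] gave a criterion for constant pair weight. Luo et al. [12] established a $b$-symbol Griesmer bound, and Kurz [8] showed that the simplex code ordered by a Singer cycle attains it for all $q$ and all $b\le k$.

Our question is whether uniform runs force this Singer ordering. In other words, *must a single 0's run code of minimum length be equivalent to a constacyclic code?* For $k=2$, every ordering of the simplex code has uniform runs. For $k=3$, the suitable orderings are the Hamiltonian cycles of the incidence graph of $\mathrm{PG}(2,q)$. Each further dimension adds a condition for every hyperplane, and for $k\ge4$ we know of no earlier example other than the Singer orderings.

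Let $N(q,k)$ be the number of inequivalent single 0's run $[n,k]_q$ codes, where $n=(q^k-1)/(q-1)$. Fewer than $n^2$ of them are constacyclic. We first prove that these codes all have the same run distribution, and that they are exactly the orderings of the simplex code with $d_b\ge\mathbf d_b$ for all $b\le k$ (Theorem 3). We then construct such codes from Hamiltonian cycles in a Cayley digraph (Theorem 5) and obtain the following.

- If $q\ge3$ and $n$ exceeds an absolute constant, then $N(q,k)\ge2^{n/400}$ (Theorem 10).
- For fixed $k$ and $q\to\infty$, we have $\log N(q,k)=\Theta(n\log n)$ (Theorem 11).
- If $q=2$ and $n$ is composite, a noncyclic example exists. For even $k$, we have $\log_2N(2,k)\ge2^{k/2}-O(k^2)$ (Theorem 13).

We do not settle the binary case when $n$ is prime.

Section 2 collects definitions and tools. Section 3 proves the results, and Section 4 lists open problems.

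## 2 Preliminaries

We use the following notation.

- $k\ge2$, $[j]=(q^j-1)/(q-1)$ and $n=[k]$.
- $G=\mathbb F_{q^k}^*/\mathbb F_q^*$. This is a cyclic group of order $n$, and its elements are the points of $\mathrm{PG}(k-1,q)$. The class of $v$ is $\bar v$.
- $\varphi$ is Euler's function.

### 2.1 The $b$-symbol metric and 0's runs

Let $\mathbf c\in\mathbb F_q^m$ be nonzero, with indices read modulo $m$.

- $\Psi(\mathbf 0_i)$ is the number of maximal cyclic runs of exactly $i$ zeros in $\mathbf c$.
- $z_b(\mathbf c)$ is the number of $i$ with $c_i=\dots=c_{i+b-1}=0$.
- $w_b(\mathbf c)=m-z_b(\mathbf c)$ is the $b$-symbol weight.

For a linear code $C$, $d_b(C)$ is the least $b$-symbol weight of a nonzero codeword, and $\mathbf d_b(C)$ is the least support size of a $b$-dimensional subcode. We call $C$ a *single 0's run code* if the numbers $\Psi(\mathbf 0_i)$ are the same for all nonzero codewords.

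By [15], $z_b=\sum_{i\ge b}(i-b+1)\Psi(\mathbf 0_i)$. Hence
$$\Psi(\mathbf 0_b)=z_b-2z_{b+1}+z_{b+2}.\tag{1}$$

Let $v_0,\dots,v_{m-1}$ be the columns of a generator matrix of an $[m,k]_q$ code $C$. As in [8], consider the *windows*
$$W_i^b=\langle v_i,\dots,v_{i+b-1}\rangle,\qquad W_i^0=0.$$
A nonzero codeword corresponds to a hyperplane, and $z_b$ counts the indices $i$ for which this hyperplane contains $W_i^b$. Together with (1), this gives the following criterion.

**Lemma 1.** *$C$ is a single 0's run code if and only if, for each $b$, the number of $i$ with $W_i^b\subseteq H$ is the same for all hyperplanes $H$.*

### 2.2 Equivalence

Two codes are *equivalent* if they differ by scalings of coordinates, cyclic shifts, reversal and field automorphisms. Arbitrary permutations are excluded because they do not preserve runs.

An ordering of the $n$ points defines an $[n,k]_q$ code up to scalings. We call this code an *ordered simplex code*. Orderings which give equivalent codes differ by a dihedral symmetry of the indices and a semilinear map. So one equivalence class arises from at most
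$$2n\,|\mathrm{P\Gamma L}_k(q)|\le2nq^{k^2+1}=2^{O((\log n)^2)}\tag{2}$$
orderings, with an absolute implied constant.

A constacyclic $[n,k]_q$ code is determined by its monic check polynomial of degree $k$. Hence there are at most $q^k<n^2$ such codes.

### 2.3 Permutations

Permutations are composed from right to left. A permutation of a finite set is *full* if it has exactly one cycle. The *return map* of $\sigma$ on a subset $Y$ sends $y\in Y$ to the first of $\sigma(y),\sigma^2(y),\dots$ that lies in $Y$. If every cycle of $\sigma$ meets $Y$, then $\sigma$ is full if and only if this return map is full.

If $x$ and $y$ lie in different cycles of $\sigma$, these two cycles are joined in $\sigma\cdot(x\ y)$. Cycle joining is a classical tool for shift register sequences [5]. Switching along 3-cycles, with its parity constraint, is used for circulant digraphs in [11].

**Lemma 2.** *Let $\sigma_0,\dots,\sigma_r$ be permutations and $\gamma_1,\dots,\gamma_r$ be 3-cycles. If $\sigma_0\gamma_1^{e_1}\sigma_1\cdots\gamma_r^{e_r}\sigma_r$ is full for some $e\in\{0,1,2\}^r$, then it is full for some $e\in\{0,1\}^r$.*

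*Proof.* We change the exponents one at a time. After conjugating, it suffices to show that if $\sigma'=\sigma\gamma^2$ is full, then $\sigma$ or $\sigma\gamma$ is full. The return map of $\sigma'$ on the support of $\gamma$ is $\gamma^a$ for some $a\in\{1,2\}$. Every cycle of $\sigma'\gamma^a$ meets this support, and its return map there is the 3-cycle $\gamma^{2a}$. Thus $\sigma'\gamma^a=\sigma\gamma^{a-1}$ is full. ∎

### 2.4 Known results

- **Bonisoli [1].** If all nonzero codewords of a linear code have the same Hamming weight, then the nonzero columns of a generator matrix represent all projective points equally often.
- **Katz [7].** If $\mathbb F_q(\alpha)=\mathbb F_{q^k}$ and $\chi$ is a nontrivial multiplicative character of $\mathbb F_{q^k}$, then $|\sum_{a\in\mathbb F_q}\chi(\alpha+a)|\le(k-1)\sqrt q$.
- **Weil [9, Theorem 5.41].** Let $\chi$ be a multiplicative character of order $e>1$ of a finite field $F$. Let $P\in F[z]$ be monic, not an $e$-th power, and have $d$ distinct roots in its splitting field. Then $|\sum_{z\in F}\chi(P(z))|\le(d-1)\sqrt{|F|}$.
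- **Cohen [4].** For every prime power $q_0$, some primitive element of $\mathbb F_{q_0^2}$ has trace $1$ over $\mathbb F_{q_0}$.

## 3 Single 0's run codes of minimum length

### 3.1 The run distribution and the two weight hierarchies

The definition of a single 0's run code does not prescribe the common distribution. At the minimum length there is only one possibility.

**Theorem 3.** *A single 0's run code of dimension $k$ has length at least $n$. For an $[n,k]_q$ code $C$, the following are equivalent.*

1. *$C$ is a single 0's run code.*
2. *$C$ is an ordered simplex code, and $d_b(C)\ge\mathbf d_b(C)$ for $1\le b\le k$.*

*In this case $d_b(C)=\mathbf d_b(C)=n-[k-b]$ for $1\le b\le k$, and every nonzero codeword satisfies*
$$\Psi(\mathbf 0_i)=\begin{cases}(q-1)q^{k-2-i},&1\le i\le k-2,\\ 1,&i=k-1,\\ 0,&i\ge k.\end{cases}$$

*Proof.* A single 0's run code has constant Hamming weight. By Bonisoli's theorem its length is at least $n$, and in the case of equality it is an ordered simplex code. A $b$-dimensional subcode of a simplex code vanishes at exactly $[k-b]$ points, so $\mathbf d_b=n-[k-b]$.

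Assume (1), and let $\theta\ge1$ be the common maximum run length. No hyperplane contains $W_i^{\theta+1}$, so this window has dimension $k$. Hence each $W_i^\theta$ lies in at most one hyperplane. Each of the $n$ hyperplanes contains some $W_i^\theta$, so all $n$ of these windows have dimension $k-1$.

We claim that $\dim W_i^b=k-\theta-1+b$ for all $i$ and $0\le b\le\theta+1$. This holds for $b=\theta+1$ and $b=\theta$. Suppose it holds for $b+1$ and $b$, where $b\ge1$. Since $W_i^b+W_{i+1}^b=W_i^{b+1}$, the intersection $W_i^b\cap W_{i+1}^b$ has codimension one in $W_i^b$. It contains $W_{i+1}^{b-1}$, whose codimension in $W_i^b$ is at most one. This proves the claim for $b-1$.

Taking $b=0$ gives $\theta=k-1$. Thus, for $b\le k$, every $W_i^b$ has dimension $b$ and lies in $[k-b]$ hyperplanes. Double counting shows that the constant value of $z_b$ is $[k-b]$. This gives statement 2 and the value of $d_b$, and Equation (1) gives the run distribution.

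Conversely, assume statement 2. Then $z_b\le[k-b]$ for every hyperplane and every $b\le k$. Each $W_i^b$ lies in at least $[k-b]$ hyperplanes, so the average of $z_b$ is at least $[k-b]$. Hence $z_b$ is constant for $b\le k$. Since $z_k=0$, it is also constant for $b>k$, and Lemma 1 applies. ∎

**Remark 4.** Since $q^{b-1}d_b=q^{k-1}[b]$, these codes attain the $b$-symbol Griesmer bound $[b]\,n\ge\sum_{i=0}^{k-1}\lceil q^{b-1}d_b/q^i\rceil$ of [12] for all $b\le k$ simultaneously.

At length $\lambda n$ with $\lambda\ge2$, single 0's run codes are easy to produce. Take a primitive element $\alpha$ of $\mathbb F_{q^k}$, any nonzero $u_0,\dots,u_{\lambda-1}$, and the columns $v_{i\lambda+j}=u_j\alpha^i$. Multiplication by $\alpha$ permutes the windows and is transitive on hyperplanes, so Lemma 1 applies. At length $n$ this argument gives only the Singer orderings.

### 3.2 A construction from Hamiltonian cycles

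Suppose that $\mathbb F_q(\alpha)=\mathbb F_{q^k}$. Let $\Gamma(\alpha)$ be the digraph on $G$ with the arcs
$$\bar v\longrightarrow\overline{(\alpha+a)v},\qquad a\in\mathbb F_q.$$
This is the projective version of a digraph introduced by Chung [3]. When $\alpha$ is primitive, always taking $a=0$ gives a Singer ordering. The next result shows that $a$ may change from step to step.

**Theorem 5.** *Every directed Hamiltonian cycle of $\Gamma(\alpha)$ orders the simplex code as a single 0's run code.*

*Proof.* Let $\bar v_0,\dots,\bar v_{n-1}$ be the cycle. Then $v_{i+j}/v_i$ is the value at $\alpha$ of a polynomial over $\mathbb F_q$ of degree exactly $j$. Therefore
$$W_i^b=v_i\langle1,\alpha,\dots,\alpha^{b-1}\rangle.$$
Let $\ell$ be a nonzero linear functional and let $b\le k$. Its kernel contains $W_i^b$ exactly when $\ell(\alpha^jv_i)=0$ for $0\le j<b$. These are $b$ independent linear conditions on $v_i$, because $1,\alpha,\dots,\alpha^{b-1}$ are independent. The cycle visits every point once, so exactly $[k-b]$ indices satisfy them. For $b>k$ no index does. Lemma 1 completes the proof. ∎

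**Example 6.** Let $q=2$, $k=4$ and $\alpha^4=\alpha+1$. The powers of $\alpha$ with exponents
$$0,1,2,6,7,8,12,13,14,3,4,5,9,10,11$$
form a Hamiltonian cycle. The nonzero codewords are
$$000110111100101,\qquad001101110001011,\qquad010010100011111$$
and their shifts by multiples of three. Each has zero runs of lengths $1,1,2,3$. The code is not cyclic: otherwise its fifteen nonzero words would be the shifts of the third word, but the first word has no run of five ones.

### 3.3 The nonbinary case

In this subsection $G$ is written additively, and a Hamiltonian cycle is identified with its successor map, which is a full permutation. We modify such a map on consecutive translates of a set.

**Lemma 7.** *Let $g\in G$ and $\emptyset\ne Y\subseteq G$. Suppose that the sets $Y+ig$, $0\le i<J$, are pairwise disjoint, with union $B$. Let $f$ be a full permutation of $G$ with $f(x)=x+g$ on $B$, and let $R$ be its return map on $Y$. Given permutations $\pi_0,\dots,\pi_{J-1}$ of $Y$, put*
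$$f'(y+ig)=\pi_i(y)+(i+1)g\quad(y\in Y,\ 0\le i<J),\qquad f'=f\text{ outside }B.$$
*If $R\pi_{J-1}\cdots\pi_0$ is full, then $f'$ is a full permutation of $G$.*

*Proof.* The map $f'$ is the composite of $f$ with a permutation of $B$, so it is a permutation. A cycle of $f'$ avoiding $B$ would be a cycle of $f$. Hence every cycle of $f'$ meets $B$ and, when followed backwards, meets $Y$.

Put $\Pi=\pi_{J-1}\cdots\pi_0$. Starting at $y\in Y$, the map $f'$ passes through the $J$ translates and reaches $f^J(\Pi y)$. From there it agrees with $f$ until it is in $B$ again. This first happens at a point of $Y$, because the $f$-predecessors of $Y+ig$ lie in $Y+(i-1)g$ for $1\le i<J$. So the return map of $f'$ on $Y$ is $R\Pi$. ∎

The next lemma is the main step. It allows an arbitrary choice on one translate, and restores a single cycle using a number of other translates that does not depend on $|Y|$.

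**Lemma 8.** *Let $L\ge3$, and let $\emptyset\ne K\subseteq\mathbb Z_L$ have all its cyclic gaps equal to $2$ or $3$. Let $Y$ consist of distinct elements $x_j$ $(j\in\mathbb Z_L)$ and $y_j$ $(j\in K)$. Let $\pi$ send $x_j$ to $x_{j+1}$ and fix each $y_j$. For $S\subseteq K$, put*
$$\tau_S=\prod_{j\in S}(x_j\ y_j),\qquad\pi_S=\tau_S\pi\tau_S.$$
*For every full permutation $R$ of $Y$ and every $S_{129}\subseteq K$, there are $S_0,\dots,S_{128}\subseteq K$ such that $R\pi_{S_{129}}\cdots\pi_{S_0}$ is full.*

*Proof.* **Step 1: reduction to 3-cycles.** Define the 3-cycles
$$\gamma_{i,j}=(x_{j-i-1}\ y_j)(x_{j-i}\ y_j),\qquad j\in K.$$
For fixed $i$ their supports are disjoint. We have $\pi_S=\pi\prod_{j\in S}\gamma_{0,j}$ and $\pi^{-i}\gamma_{0,j}\pi^i=\gamma_{i,j}$. Hence
$$R\pi_{S_{129}}\cdots\pi_{S_0}=Q\gamma_{128}\cdots\gamma_0,\qquad Q=R\pi_{S_{129}}\pi^{129},\qquad\gamma_i=\prod_{j\in K}\gamma_{i,j}^{e_{i,j}},$$
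where $e_{i,j}$ is $1$ if $j\in S_i$ and $0$ otherwise. By Lemma 2, it suffices to make this product full with exponents in $\{0,1,2\}$. Since $130$ is even, $Q$ has the same sign as $R$. So $Q$ has an odd number of cycles.

**Step 2: joining the cycles of $Q$.** Rotate the indices so that $1\in K$. Consider the tree on $Y$ with edges $x_mx_{m+1}$ for $0\le m\le L-2$ and $x_jy_j$ for $j\in K$. Contract each cycle of $Q$ to a vertex and choose a spanning tree of the resulting connected graph. It has an even number of edges. Multiplying $Q$ on the right by the corresponding transpositions, in any order, gives a full permutation.

Cut the list $x_0,\dots,x_{L-1}$ into consecutive cells $Z_1,\dots,Z_r$, starting a cell at each $x_{j-1}$ with $j\in K$. Every cell has two or three elements. Put $Z_0=Z_{r+1}=\emptyset$ and $U_l=Z_l\cup Z_{l+1}$ for $0\le l\le r$. The $U_l$ with even $l$ partition the list, and so do those with odd $l$. Every edge $x_mx_{m+1}$ lies in some $U_l$.

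Let $T$ be the set of $j$ for which the edge $x_jy_j$ was chosen. Put $\nu=\prod_{j\in T}(x_{j-1}\ x_j)$ and $\gamma_0=\nu\tau_T$. This is an allowed choice of $\gamma_0$, and $\tau_T=\nu\gamma_0$. Order the chosen transpositions from left to right as follows: those inside a $U_l$ with odd $l$, then the remaining ones of the form $(x_m\ x_{m+1})$, and then $\tau_T$. Absorbing $\nu$ into the middle group, we obtain a full permutation
$$Q\mu_1\mu_0\gamma_0,\qquad\mu_\varepsilon=\prod_{l\equiv\varepsilon\ (\mathrm{mod}\ 2)}\kappa_l,$$
where $\kappa_l$ is a permutation of $U_l$ and $\mu_1\mu_0$ is even.

If $\sigma$ is a transposition inside $Z_l$, replacing $(\mu_1,\mu_0)$ by $(\mu_1\sigma,\sigma\mu_0)$ preserves the product and changes the signs of exactly $\kappa_{l-1}$ and $\kappa_l$. Doing this when needed for $l=1,\dots,r$ makes $\kappa_0,\dots,\kappa_{r-1}$ even. Then $\kappa_r$ is even as well.

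**Step 3: writing $\mu_1\mu_0$ as $\gamma_{128}\cdots\gamma_1$.** Put $c_m=(x_{m-1}\ x_m\ x_{m+1})$ for $1\le m\le L-2$. In an interval of $u\ge3$ elements, any element can be moved to the last position by at most $\lceil(u-1)/2\rceil$ factors $c_m^{\pm1}$ supported in the interval. Since $|U_l|\le6$, the even permutation $\kappa_l$ is a product of at most $3+2+2+1=8$ such factors. It is therefore a product of at most $16$ factors $c_m$ supported in $U_l$.

It follows that $\mu_1\mu_0$ is a product of $32$ permutations, each of which is a product, possibly empty, of $c_m$ with disjoint supports. It remains to realize such a permutation by any four consecutive factors $\gamma_{h+3}\gamma_{h+2}\gamma_{h+1}\gamma_h$.

For each $c_m$ that occurs, choose $i\in\{h,h+1,h+2\}$ with $j=m+1+i\in K$. Then
$$c_m=(x_{m-1}\ x_m\ y_j)(y_j\ x_m\ x_{m+1}).$$
The left factor is a power of $\gamma_{i+1,j}$ and the right factor is a power of $\gamma_{i,j}$. Since $j-h-2\in\{m-1,m,m+1\}$ modulo $L$, disjoint cycles $c_m$ use different $j$. Factors belonging to different $m$ thus have disjoint supports and can be chosen simultaneously. We set all other exponents to zero. This uses $32\cdot4=128$ factors, as required. ∎

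**Proposition 9.** *There is an absolute constant $M$ with the following property. Let $g$ generate $G$ and let $s,t\in G$. Suppose that $ug+vs+wt\ne0$ for all integers $u,v,w$ with $0<\max(|u|,|v|,|w|)\le M$. Then the Cayley digraph of $G$ with steps $g$, $g+s$, $g+t$ has at least $2^{n/395}$ directed Hamiltonian cycles.*

*Proof.* Let $\Omega\subset(\mathbb R/\mathbb Z)^3$ consist of the points $(\zeta,\xi,-\eta)$ with
$$\frac1{395}<\eta<\xi<2\eta,\qquad\xi+2\eta<\zeta<\frac1{130}.\tag{3}$$
This open set is nonempty because $3/395<1/130$. By uniform approximation, there is a real trigonometric polynomial $F$ with positive mean and with $F\le0$ outside $\Omega$. Let $M$ bound the absolute values of the coordinates of its frequencies.

Average $F(\chi(g),\chi(s),\chi(t))$ over all homomorphisms $\chi:G\to\mathbb R/\mathbb Z$. By the hypothesis, all nonconstant terms average to zero, so the average is positive. Hence some $\chi$ has $(\chi(g),\chi(s),\chi(t))=(\zeta,\xi,-\eta)\in\Omega$. We represent its values in $[0,1)$.

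On $X=\{x:\chi(x)<\xi+\eta\}$ define
$$\pi(x)=\begin{cases}x+s,&\chi(x)<\eta,\\ x+t,&\chi(x)\ge\eta.\end{cases}$$
The two pieces are mapped bijectively onto $\chi^{-1}[\xi,\xi+\eta)$ and $\chi^{-1}[0,\xi)$, so $\pi$ permutes $X$. Its cycles have length at least three, because $\xi\ne\eta$.

Call $x$ a *corner* if $\chi(x)<\eta$. Since $\chi$ is equidistributed on a finite subgroup of $\mathbb R/\mathbb Z$, there are at least $\eta n$ corners. Every cycle of $\pi$ contains a corner. A corner $x$ has predecessor $x-t$ and successor $x+s$. Also $\eta<\chi(x+s)<3\eta$, so the next corner comes two or three steps after $x$.

Attach to each corner $x$ the point $y=x+s-t$. These points are distinct, and they lie outside $X$ because $\chi(y)\in[\xi+\eta,\xi+2\eta)$. Each cycle of $\pi$, together with its attached points, is therefore a set $Y$ as in Lemma 8, with $K$ indexing its corners.

For a corner $x$ indexed by $S$, the permutation $\pi_S$ fixes $x$ and replaces the path $x-t,\ x,\ x+s$ by $x-t,\ y,\ x+s$. Thus $\pi_S(z)-z\in\{0,s,t\}$ for every $z\in Y$. By (3), the sets $Y+ig$, for all these $Y$ and $0\le i<130$, are pairwise disjoint.

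Start with the Hamiltonian cycle $f(x)=x+g$ and treat the sets $Y$ one after another. For each $Y$, choose $S_{129}$ arbitrarily. Apply Lemma 8 to the return map of the current Hamiltonian cycle on $Y$, and then apply Lemma 7 with $\pi_i=\pi_{S_i}$. The result is a Hamiltonian cycle with steps in $\{g,g+s,g+t\}$, and it is unchanged on the translates of the other sets $Y$.

The final cycle determines each chosen set $S_{129}$ through its restriction to $Y+129g$. Hence we obtain at least $2^{\eta n}\ge2^{n/395}$ different cycles. ∎

**Theorem 10.** *There is an absolute constant $n_0$ such that $N(q,k)\ge2^{n/400}$ whenever $q\ge3$, $k\ge2$ and $n\ge n_0$.*

*Proof.* Fix distinct $a,a'\in\mathbb F_q^*$. For a primitive element $\alpha$ of $\mathbb F_{q^k}$, define $g,s,t\in G$ by
$$g=\bar\alpha,\qquad g+s=\overline{\alpha+a},\qquad g+t=\overline{\alpha+a'}.$$
A relation $ug+vs+wt=0$ means that
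$$\alpha^{u-v-w}(\alpha+a)^v(\alpha+a')^w\in\mathbb F_q^*.$$
If $0<\max(|u|,|v|,|w|)\le M$, the left side is a nonconstant rational function of $\alpha$ of degree at most $5M$. Hence at most $5M(2M+1)^3q=O(q^{k/2})$ elements $\alpha$ satisfy some relation of this kind.

For large $n$ there are $\varphi(q^k-1)\ge q^{3k/4}$ primitive elements, so one of them satisfies none of these relations. By Proposition 9, $\Gamma(\alpha)$ has at least $2^{n/395}$ Hamiltonian cycles. Theorem 5 and Inequality (2) give
$$N(q,k)\ge2^{n/395-O((\log n)^2)}\ge2^{n/400}$$
for large $n$. ∎

For fixed dimension, using all the steps of $\Gamma(\alpha)$ gives the correct order of $\log N(q,k)$.

**Theorem 11.** *For each $k\ge2$ there is $c_k>0$ such that $n^{c_kn}\le N(q,k)\le n!$ for all sufficiently large $q$.*

*Proof.* The upper bound follows from Theorem 3. For the lower bound, let $\alpha$ be primitive and put
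$$g=\bar\alpha,\qquad\Delta=\{\overline{\alpha+a}-g:a\in\mathbb F_q^*\},\qquad L=4k.$$
Then $|\Delta|=q-1$. By Katz's bound, the sum over $\Delta$ of any nontrivial character of $G$ has absolute value at most $k\sqrt q$. By Fourier inversion, a sum of at least $2k$ independent uniform elements of $\Delta$ takes each value with probability
$$1/n+O(q^{-k})=(1+o(1))/n.\tag{4}$$
In particular, there are $(1+o(1))q^L$ closed walks $(x_j)_{j\in\mathbb Z_L}$ in $G$ with steps in $\Delta$.

Call such a walk *good* if the $L^2$ points $x_j+ig$, $0\le i<L$, are distinct, and call the set of these points its *block*. For large $q$, a walk that is not good has $x_j-x_{j'}=ig$ for some $j\ne j'$ and $|i|<L$. For given $j,j',i$, this prescribes the sums of the steps on both arcs between $j$ and $j'$. For independent uniform steps, the longer arc has the prescribed sum with probability (4), and the shorter one with probability at most $1/(q-1)$. Thus only $O(q^{L-1})$ closed walks are not good, and at least $q^L/2$ are good.

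The family of good walks is invariant under translation. By the union bound, the blocks of at least half of them avoid any given set of at most $n/(2L^2)$ points. So, with $r=\lfloor n/(2L^4)\rfloor$, there are at least $(q^L/4)^r$ sequences of $r$ good walks with disjoint blocks.

Starting from $f(x)=x+g$, apply Lemma 7 to each walk of such a sequence, with $J=L$ and every $\pi_i$ equal to $x_j\mapsto x_{j+1}$. The product of the $\pi_i$ is the identity, so we obtain a Hamiltonian cycle $f'$ of $\Gamma(\alpha)$. Since $x_{j+1}=f'(x_j)-g$, the cycle $f'$ and the $r$ starting points determine the sequence of walks. Hence there are at least $(q^L/(4n))^r\ge n^r$ Hamiltonian cycles. Theorem 5 and Inequality (2) finish the proof. ∎

### 3.4 The binary case

Now let $q=2$ and write $G=\mathbb F_{2^k}^*$ multiplicatively. A binary code is equivalent to a constacyclic code only if it is itself cyclic. The digraph $\Gamma(\alpha)$ has outdegree two, and the cycles in the next lemma come from Rankin's description of such Cayley digraphs [14].

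**Lemma 12.** *Let $H$ be a subgroup of $G$ of index $\lambda$, and let $\alpha\in G\setminus\{1\}$. Suppose that $\alpha H$ generates $G/H$, that $\rho=(\alpha+1)/\alpha$ lies in $H$, and that $\alpha^\lambda\rho^j$ generates $H$ for some $0<j<\lambda$. Then $\Gamma(\alpha)$ has at least $\binom\lambda j$ Hamiltonian cycles whose codes are not cyclic.*

*Proof.* The elements $\alpha$ and $\alpha+1$ generate $G$, so $\mathbb F_2(\alpha)=\mathbb F_{2^k}$. Take a binary sequence with $a_{i+\lambda}=a_i$ and exactly $j$ ones among $a_0,\dots,a_{\lambda-1}$. Put $v_0=1$ and $v_{i+1}=(\alpha+a_i)v_i$. Then $v_i\in\alpha^iH$ and $v_{i+\lambda}=\alpha^\lambda\rho^jv_i$, so the $v_i$ form a Hamiltonian cycle.

If its code were cyclic, some linear map $T$ would satisfy $Tv_i=v_{i+1}$ for all $i$. Every nonzero vector $v_i$ would then be an eigenvector of $v\mapsto Tv+\alpha v$, with eigenvalue $a_i$. Such a map is scalar, but the sequence $(a_i)$ is not constant. ∎

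**Theorem 13.** *If $n=2^k-1$ is composite, there is a binary single 0's run $[n,k]$ code which is not cyclic. For even $k\ge4$, moreover, $\log_2N(2,k)\ge2^{k/2}-O(k^2)$.*

*Proof.* By Theorem 5, it suffices to satisfy the hypotheses of Lemma 12.

**Case 1: $k$ is even.** Put $q_0=2^{k/2}\ge4$. By Cohen's theorem, there is a primitive $\alpha$ with $\alpha^{q_0}=\alpha+1$. Then $\rho=\alpha^{q_0-1}$ generates the subgroup $H$ of order $q_0+1$ and index $\lambda=q_0-1$. For $j=q_0/2-1$, the element $\alpha^\lambda\rho^j=\rho^{q_0/2}$ generates $H$. We obtain $\binom\lambda j\ge2^{q_0-1}/q_0$ cycles, and Inequality (2) gives the bound on $N(2,k)$.

From now on $k$ is odd. For every prime $p\mid n$, the number $2\equiv2^{k+1}$ is a square modulo $p$, so $p\equiv\pm1\pmod8$. The three smallest such primes are $7$, $17$ and $23$. Let $\ell$ be the least prime divisor of $n$, and let $\omega$ be the number of distinct prime divisors. Take $H$ to be the subgroup of index $\lambda=\ell$. Its order $h=n/\ell$ is at least $\sqrt n$.

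**Case 2: $k$ is odd and $\omega\le4$.** Put $A=H\cup\{0\}$. We claim that some $\rho\in H$ satisfies $1+\rho\notin A$ and is not a $p$-th power for any prime $p\mid n$ other than $\ell$.

Suppose not, and put $D(x)=|(A+x)\setminus A|$. At most $3h/17$ elements of $H$ are $p$-th powers for such a prime $p$, so $D(1)\le3h/17$. The function $D$ is constant on each multiplicative coset of $H$, and $D(x+y)\le D(x)+D(y)$.

Since $2^{k/2}<|A|<2^k$, the set $A$ is not a subfield. So $H+H$ meets a coset $H'\ne H$, and $D\le6h/17$ on $H'$. Keeping only the terms with $x\in H\cup H'$, we get
$$h(h+1)=\sum_{x\ne0}|A\cap(A+x)|\ge h\left(2h+2-\frac{9h}{17}\right).$$
This is impossible, and the claim follows.

Put $\alpha=1/(1+\rho)$. Then $\alpha\notin H$ and $\alpha+1=\rho\alpha$. Write $\alpha=\beta^a$ and $\rho=\beta^{\ell e}$ with $\beta$ primitive. No prime divisor of $n$ divides both $a$ and $e$. Each such prime is at least $7$, so it divides $a+je$ for at most one $j\in\{1,\dots,6\}$. Since $\omega\le4$, some $j$ in this range has $\gcd(a+je,n)=1$. Then $j<\ell$, and $\alpha^\ell\rho^j=\beta^{\ell(a+je)}$ generates $H$.

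**Case 3: $k$ is odd and $\omega\ge5$.** Put $E=\{z\in G:z^\ell\ne1\}$. We look for $z\in E$ such that $z/(1+z^\ell)$ is primitive and $1+z^\ell\notin H$. For such a $z$, the choices $\alpha=1/(1+z^\ell)$, $\rho=z^\ell$ and $j=1$ satisfy Lemma 12, because $\alpha^\ell\rho=(z/(1+z^\ell))^\ell$.

With $\mu$ the Möbius function, the indicators of the primitive elements and of $G\setminus H$ are, respectively,
$$\frac{\varphi(n)}n\sum_{d\mid n}\frac{\mu(d)}{\varphi(d)}\sum_{\operatorname{ord}\chi=d}\chi\qquad\text{and}\qquad1-\frac1\ell\sum_{\psi^\ell=1}\psi.$$
The absolute values of their coefficients sum to $2^\omega\varphi(n)/n$ and $2(1-1/\ell)$.

Let $\chi_0$ be a character of order $n$. For $(\chi,\psi)\ne(1,1)$, we have
$$\sum_{z\in E}\chi\Big(\frac z{1+z^\ell}\Big)\psi(1+z^\ell)=\sum_{z\in\mathbb F_{2^k}}\chi_0\big(z^u(1+z^\ell)^v\big)$$
for some $1\le u,v\le n$, not both equal to $n$. The polynomial on the right has $\ell+1$ distinct roots and is not an $n$-th power. By Weil's bound, the sum has absolute value at most $\ell\sqrt{n+1}$. The number of suitable $z$ is therefore at least
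$$\frac{\varphi(n)}n\Big(1-\frac1\ell\Big)\Big(n-\ell-2^{\omega+1}\ell\sqrt{n+1}\Big).$$
Since $\omega\ge5$, we have $n\ge23^{\omega-2}\ell^2\ge9\cdot4^\omega\ell^2$. Thus $2^{\omega+1}\ell\sqrt{n+1}\le\frac23(n+1)<n-\ell$, and a suitable $z$ exists. ∎

**Remark 14.** For $q=2$, Theorem 5 gives a noncyclic code only if $n$ is composite. Put $\rho=(\alpha+1)/\alpha$. If a Hamiltonian cycle leaves $v$ by the step $\alpha+1$, it must leave $v\rho$ by the same step, because $v\rho\alpha=v(\alpha+1)$. When $n$ is prime, $\rho$ generates $G$. Then all steps are equal and the code is cyclic.

## 4 Conclusions and open problems

At the minimum length, a single 0's run code has the run distribution of a constacyclic simplex code, and its two weight hierarchies coincide (Theorem 3). These properties do not determine the ordering. Apart from finitely many pairs $(q,k)$, there are exponentially many inequivalent examples when $q\ge3$ (Theorem 10), while fewer than $n^2$ are constacyclic. Noncyclic binary examples exist at every composite length $2^k-1$ (Theorem 13).

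Three problems remain open.

1. If $2^k-1$ is a large prime, is every binary single 0's run $[2^k-1,k]$ code cyclic? By Remark 14, a counterexample would need a different construction.
2. Does an example not equivalent to a constacyclic code exist for every $q\ge3$ and $k\ge3$? Theorem 10 leaves finitely many pairs, and we have not computed $n_0$.
3. For fixed $q\ge3$, our bounds place $\log N(q,k)$ between constant multiples of $n$ and $n\log n$. What is its order of growth?
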